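# Equivalence Search with Vetoes: Exactly Which Insertions Can Be Skipped

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Equivalence Search (GES) learns a Markov equivalence class by inserting and deleting edges. Ejaz and Bareinboim found that it becomes faster and more accurate when one conditional independence between two variables can veto every insertion between them. They proved correctness for one such strategy, SafeInsert, and left open the correctness of their most accurate one, ConservativeInsert. In this paper, we determine exactly which vetoes preserve correctness. For each non-adjacent pair, we read two sets of variables off the current graph. A veto rule guarantees recovery of the true class in the sample limit, over all initial states and operator schedules, if and only if each conditioning set it uses contains the first set and avoids the second. Every $d$-separating set of the current graph qualifies, so ConservativeInsert is correct. Non-separating sets can qualify too, which lets the search reuse independencies found at earlier states. We also give the exact condition under hidden and selection variables. Finally, we show that the composition property, which suffices for GES, does not suffice for ConservativeInsert.

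## 1 Introduction

Many causal analyses begin by learning a graph from data [17]. Observational data determine this graph only up to its *Markov equivalence class* (MEC). Greedy Equivalence Search (GES) [2, 9] looks for the MEC by local moves that increase a score. Under faithfulness, it succeeds in the sample limit.

Along the way, GES may join variables that are not adjacent in the true graph. Ejaz and Bareinboim [4] designed Less Greedy Equivalence Search (LGES) to do this less often. They first showed that a search may apply any score-increasing operator, provided that it finds one whenever one exists [4, Thm. 1]. They then proposed two strategies that discard all insertions from $X$ to $Y$ once the score reveals an independence $X \perp\!\!\!\perp Y \mid \mathbf Z$. We call such a decision a *veto*.

The strategies differ in which sets $\mathbf Z$ may cast a veto. SafeInsert uses the parents of $Y$ in one fixed DAG of the current class, and is provably correct [4, Cor. 1]. ConservativeInsert uses the parents of $Y$ in any DAG of the class, so different pairs may be vetoed by different DAGs. It was the more accurate strategy in their experiments, but its correctness was left open [4, Remark 1]. They also asked what can be guaranteed for wider families of conditioning sets [4, App. B.1]. Some limit is needed, since GES restricted to the true skeleton is inconsistent [11, Sec. 3].

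In this paper, we locate that limit. Our contributions are as follows.

1. **An exact characterization.** In Secs. 3.2 and 3.3, we define *admissible* conditioning sets by a graphical criterion that can be checked in polynomial time. A veto rule is correct if and only if it uses only admissible sets (Thm. 2). This contains Thm. 1 and Cor. 1 of [4]. It also contains the two adaptive restrictions of Nandy, Hauser and Maathuis [11].

2. **Correctness of ConservativeInsert.** In Sec. 3.4, we settle the open question of [4] (Cor. 1). We also give a correct strategy that carries vetoes from one state to the next with no additional scoring (Cor. 2).

3. **Hidden and selection variables.** In Sec. 4, we characterize the veto rules that guarantee an inclusion-optimal MEC when some variables are unobserved (Thm. 3). ConservativeInsert is among them. However, it can fail for an unfaithful Gaussian distribution on which GES succeeds (Prop. 2).

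Appendix A discusses earlier work, and Appendix C contains the proofs.

## 2 Background

**Notation.** We write variables as capital letters and sets of variables in bold. The observed variables form a set $\mathbf V$ of size $p$, with distribution $P$. Conditional independence in $P$ is written $X \perp\!\!\!\perp Y \mid \mathbf Z$.

**Causal graphs [17].** In a directed acyclic graph (DAG) $\mathcal G$, the parents of $Y$ are denoted $\mathbf{Pa}^{\mathcal G}_Y$. The set $\mathbf{An}(\mathbf X)$ consists of $\mathbf X$ and its ancestors, and $\mathbf X$ is *ancestral* if $\mathbf{An}(\mathbf X)=\mathbf X$. A *separator* of $X,Y$ in $\mathcal G$ is a subset of $\mathbf V\setminus\{X,Y\}$ that $d$-separates them. If $X,Y$ are non-adjacent and $X$ is not a descendant of $Y$, then $\mathbf{Pa}^{\mathcal G}_Y$ is a separator.

We say that $P$ is *Markov* to $\mathcal G$ if every $d$-separation of $\mathcal G$ is an independence of $P$, and *faithful* if the converse holds. We call $P$ *DAG-perfect* if it is Markov and faithful to some DAG over $\mathbf V$.

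**Markov equivalence classes.** An MEC $\mathcal E$ is a class of DAGs with the same $d$-separations. Its members share their adjacencies and separators. If $P$ is DAG-perfect, the DAGs to which it is Markov and faithful form the *true MEC*.

**Greedy Equivalence Search [2, 9].** The valid Insert, Delete and Turn operators at $\mathcal E$ add, remove or reverse one edge in some DAG of $\mathcal E$, keeping it acyclic, and move to the MEC of the result [2, 6]. As in [4], the score is decomposable, score-equivalent and consistent. In terms of its local scores $s$, put

$$\Delta(X,Y\mid \mathbf Z)=s(Y,\mathbf Z\cup\{X\})-s(Y,\mathbf Z).$$

Score equivalence makes this symmetric in $X$ and $Y$. Adding $X\to Y$ to $\mathcal G$ changes the score by $\Delta(X,Y\mid\mathbf{Pa}^{\mathcal G}_Y)$. With probability tending to one as the sample size grows, the following hold simultaneously [2, Def. 5, Lemma 7].

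- **(S1)** Each $\Delta(X,Y\mid\mathbf Z)$ is negative if $X\perp\!\!\!\perp Y\mid \mathbf Z$, and positive otherwise.
- **(S2)** Every DAG to which $P$ is Markov scores higher than every DAG to which it is not.

*In the sample limit* means on this event. The Gaussian BIC has these properties for every non-degenerate Gaussian $P$ [2, 5], and we use it in all counterexamples.

**Less Greedy Equivalence Search [4].** ConservativeInsert considers each ordered non-adjacent pair $(X,Y)$. If some valid insertion of $X\to Y$ decreases the score, it discards all insertions of $X\to Y$. It returns the best remaining score-increasing insertion, if there is one.

LGES-0 runs forward, turning and backward phases, whereas LGES interleaves the three kinds of operator. LGES+ runs LGES and then accepts only restarts that increase the score. Prior knowledge affects only the order in which pairs are examined.

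## 3 Equivalence search with vetoes

### 3.1 Generalizing the insertion step

We begin by allowing arbitrary conditioning sets to cast vetoes.

**Definition 1 (Veto rule).** A *veto rule* $\mathcal Z$ assigns a family $\mathcal Z(\mathcal E;X,Y)$ of subsets of $\mathbf V\setminus\{X,Y\}$ to every MEC $\mathcal E$ and every unordered pair $\{X,Y\}$ non-adjacent in $\mathcal E$. The pair is *vetoed* at $\mathcal E$ if $\Delta(X,Y\mid \mathbf Z)<0$ for some $\mathbf Z\in\mathcal Z(\mathcal E;X,Y)$.

A veto permits the search to ignore all insertions between $X$ and $Y$, in both directions.

> **Algorithm 1: Vetoed GES (VGES)**
>
> **Input:** data, score, veto rule $\mathcal Z$, initial MEC $\mathcal E_0$, and one of three schedules: forward–backward; forward–turning–backward; or a single phase allowing insertions, deletions and optionally turns.
>
> 1. Set $\mathcal E\leftarrow\mathcal E_0$.
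> 2. In each phase, repeatedly apply any valid score-increasing operator allowed in that phase. The phase may end once every such operator is an insertion between a vetoed pair.
> 3. Return $\mathcal E$.

We call $\mathcal Z$ *correct* if, for every DAG-perfect $P$, every run of VGES returns the true MEC in the sample limit. This covers all initial states, schedules and choices of operators. In these terms, Thm. 1 of [4] says that the empty rule is correct.

**Example 1.** Let the true DAG be $X\to C\leftarrow Y$, and let the current state be $X-C-Y$. A forward–backward search must insert the false edge between $X$ and $Y$, because deleting it afterwards is what creates the collider. If the true independence $X\perp\!\!\!\perp Y$ vetoes this insertion, the search never moves. ∎

### 3.2 Admissible conditioning sets

The veto in Ex. 1 is harmful because its conditioning set omits $C$. We now identify all variables that a conditioning set must contain, and all that it must avoid.

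**Definition 2 (Admissible set).** Let $X,Y$ be non-adjacent in a DAG $\mathcal G$. The set $\mathbf{In}_{XY}$ consists of the variables $C$ that satisfy one of the following.

- **(I1)** $C$ is adjacent to both $X$ and $Y$ and is not their common child.
- **(I2)** Possibly after exchanging $X$ and $Y$, there is a variable $D$ such that
  - (a) $\mathcal G$ contains $X\to D\leftarrow C$ and $D\to Y\leftarrow C$, and
  - (b) $X,Y,C,D$ have a common child.

Let $\mathcal F_{XY}$ be the smallest family of unordered pairs that contains $\{X,Y\}$ and has the following property: if $\{U,W\}\in\mathcal F_{XY}$ and $U\to N\leftarrow W$ in $\mathcal G$, then $\{U,N\},\{N,W\}\in\mathcal F_{XY}$. The set $\mathbf{Out}_{XY}$ consists of the variables other than $X,Y$ that appear in these pairs.

A set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ is *admissible* for $X,Y$ if

$$\mathbf{In}_{XY}\subseteq\mathbf Z\qquad\text{and}\qquad\mathbf Z\cap\mathbf{Out}_{XY}=\emptyset .$$

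Both sets can be computed in time $O(p^3)$, the first by enumerating triples and the second by a search over pairs.

**Proposition 1.** *(a) Every separator of $X,Y$ in $\mathcal G$ is admissible. (b) Admissibility depends only on the MEC of $\mathcal G$.*

**Example 2.** Let $\mathcal G$ consist of

$$X\to C\to Y,\qquad X\to A\to B\to Y,\qquad X\to N\leftarrow Y,\qquad N\to Q.$$

Then $\mathbf{In}_{XY}=\{C\}$ and $\mathbf{Out}_{XY}=\{N\}$. Eight sets are admissible, but only three are separators. For instance, $\{C,Q\}$ is admissible although it leaves two paths open. Adding the edge $X\to Q$ would put $Q$ in $\mathbf{Out}_{XY}$. ∎

The key fact is that whenever a DAG does not fit $P$, one pair shows this under all of its admissible sets at once.

**Theorem 1 (Witness pair).** *Let $P$ be DAG-perfect and not Markov to $\mathcal G$. Then some pair $X,Y$, non-adjacent in $\mathcal G$, is dependent in $P$ given every admissible set.*

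Thus $P$ is Markov to $\mathcal G$ as soon as each missing edge is supported by one admissible set. The sets chosen for different pairs need not be related in any way.

### 3.3 The correct veto rules

We can now state our main result.

**Theorem 2 (Correctness of VGES).** *A veto rule $\mathcal Z$ is correct if and only if, for all $\mathcal E$ and all non-adjacent $X,Y$, every set in $\mathcal Z(\mathcal E;X,Y)$ is admissible for $X,Y$ in $\mathcal E$.*

*Moreover, suppose $\mathcal Z(\mathcal E;X,Y)$ contains a set that is not admissible. Then there is a DAG-perfect Gaussian $P$ for which, in the sample limit, every forward–backward run from $\mathcal E$ that applies no vetoed insertion returns an MEC to which $P$ is not Markov.*

In particular, there is a unique largest correct rule, consisting of all admissible sets. The table applies Def. 2 to the vetoes used in earlier algorithms.

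| Sets that may veto $\{X,Y\}$ | They are all admissible exactly when | Used in |
|---|---|---|
| Separating parent sets of one DAG in $\mathcal E$ | always | SafeInsert [4] |
| Separating parent sets of all DAGs in $\mathcal E$ | always | ConservativeInsert [4] |
| $\mathbf V\setminus\{X,Y\}$ | $X,Y$ have no common child | ARGES-CIG [11] |
| All sets | no variable is adjacent to both | ARGES-skeleton [11] |
| $\emptyset$ | every variable adjacent to both is a common child | FGES heuristic [14] |

The third and fourth rows are the conditions under which [11] applies those vetoes, and Thm. 2 shows that neither can be relaxed. The last row shows when marginally independent pairs can safely be skipped.

### 3.4 Two correct insertion strategies

Every valid insertion is scored with a separator as its conditioning set. Hence every valid insertion between a witness pair increases the score.

**Corollary 1 (Correctness of ConservativeInsert).** *Let $P$ be DAG-perfect. In the sample limit, ConservativeInsert finds a score-increasing insertion at every state that has one. With this strategy, LGES-0, LGES and LGES+ return the true MEC for every initial MEC and all prior knowledge, including misspecified knowledge.*

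ConservativeInsert forgets its vetoes after each move. Thm. 2 tells us which ones can be kept.

**Strategy 1 (CachedInsert).** For each unordered pair $\{X,Y\}$, store every set $\mathbf Z$ for which the search has seen $\Delta(X,Y\mid\mathbf Z)<0$, whether it was scoring an insertion or a deletion. At the current state, skip the pair if a stored set is admissible. Treat all other pairs as ConservativeInsert does.

**Corollary 2 (Correctness of CachedInsert).** *Corollary 1 also holds for CachedInsert.*

At a given state, CachedInsert needs no score that ConservativeInsert would not compute. It can also exclude pairs that ConservativeInsert would retain, since a stored set need not be a parent set, or even a separator, in the current class.

## 4 Learning with hidden and selection variables

Let $\mathcal H$ be a DAG over a superset of $\mathbf V$, and let $\mathbf K$ be a set of its unobserved variables, representing selection. We say that $P$ is *generated by* $(\mathcal H,\mathbf K)$ if, for disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, we have $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ exactly when $\mathbf Z\cup\mathbf K$ $d$-separates $\mathbf X$ and $\mathbf Y$ in $\mathcal H$.

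**The target.** A true MEC over $\mathbf V$ may no longer exist. Following Chickering and Meek [3], call $\mathcal E$ *inclusion-optimal* if $P$ is Markov to $\mathcal E$ but to no MEC whose $d$-separations strictly contain those of $\mathcal E$. For DAG-perfect $P$, only the true MEC is inclusion-optimal. We continue to assume (S1) and (S2).

**Definition 3 (Strongly admissible set).** Define $\mathbf{In}^+_{XY}$ like $\mathbf{In}_{XY}$, but without requirement (b) in (I2). An admissible set is *strongly admissible* if it contains $\mathbf{In}^+_{XY}$.

**Theorem 3 (Correctness with unobserved variables).**

1. *With "strongly admissible" in place of "admissible", Prop. 1 holds, and Thm. 1 holds for every $P$ generated by some $(\mathcal H,\mathbf K)$.*
2. *Every run of VGES returns an inclusion-optimal MEC in the sample limit, for every such $P$, if and only if the veto rule uses only strongly admissible sets.*

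*In particular, LGES-0 and LGES with ConservativeInsert have this guarantee.*

The two conditions differ. In the four-variable DAG of (I2a), the set $\{D\}$ is admissible for $X,Y$ but not strongly admissible.

**Composition is not enough.** GES returns an inclusion-optimal MEC whenever $P$ has the composition property [3, Thm. 4], as every Gaussian distribution does. This guarantee does not carry over.

**Proposition 2.** *There are a non-degenerate Gaussian $P$ on six variables and an MEC $\mathcal E$ to which $P$ is not Markov, such that in the sample limit ConservativeInsert returns nothing at $\mathcal E$ and no deletion or turn increases the score.*

## 5 Conclusions

We characterized the conditional independencies that allow an equivalence search to skip a pair of variables. Their conditioning sets form an interval that can be read from the current graph (Thm. 2). The interval contains all separators, which proves ConservativeInsert correct (Cor. 1), and it tells the search which earlier vetoes remain valid (Cor. 2). Hidden and selection variables change the interval by one clause (Thm. 3). Our results are theoretical, and the finite-sample benefit of the larger rules remains to be measured.

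## References

[1] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[2] D. M. Chickering. Optimal structure identification with greedy search. *JMLR* 3:507–554, 2002.

[3] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. *UAI*, 2002. arXiv:1301.0561.

[4] A. Ejaz and E. Bareinboim. Less greedy equivalence search. *NeurIPS*, 2025. arXiv:2506.22331.

[5] D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics* 16, 1988.

[6] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

[7] T. Kočka, R. R. Bouckaert and M. Studený. On characterizing inclusion of Bayesian networks. *UAI*, 2001. arXiv:1301.2282.

[8] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20:491–505, 1990.

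[9] C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University, 1997.

[10] C. Meek and K. Sadeghi. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.

[11] P. Nandy, A. Hauser and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics* 46, 2018. arXiv:1507.02608.

[12] A. Nazaret and D. Blei. Extremely greedy equivalence search. *UAI*, 2024. arXiv:2502.19551.

[13] J. D. Nielsen, T. Kočka and J. M. Peña. On local optima in learning Bayesian networks. *UAI*, 2003. arXiv:1212.2500.

[14] J. Ramsey, M. Glymour, R. Sanchez-Romero and C. Glymour. A million variables and more. *International Journal of Data Science and Analytics* 3, 2017.

[15] K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. *Bernoulli* 20, 2014. arXiv:1109.5909.

[16] R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.

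[17] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

# Appendices

## A Background and related works

### A.1 Definitions and previous results

A *walk* may repeat variables and edges. An interior position of a walk is a *collider* if both incident edges point into it, and a *non-collider* otherwise. A walk is *open given* $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its non-colliders lie outside $\mathbf Z$. No condition is placed on the two end positions. Subwalks are always contiguous.

We use four standard facts.

- **(F1) Walk criterion [16].** For disjoint $\mathbf X,\mathbf Y,\mathbf Z$, the sets $\mathbf X$ and $\mathbf Y$ are $d$-connected given $\mathbf Z$ if and only if some walk from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z$.
- **(F2) Ordered Markov property [8].** Fix a topological order of $\mathcal G$. Then $P$ is Markov to $\mathcal G$ if and only if each variable is independent of its non-parent predecessors given its parents.
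- **(F3) Meek's conjecture [2, Thm. 4].** If every $d$-separation of $\mathcal G$ holds in $\mathcal G'$, then a sequence of edge additions and covered edge reversals transforms $\mathcal G'$ into $\mathcal G$, passing only through DAGs. A covered edge reversal preserves the MEC [1].
- **(F4) Faithful Gaussians [17].** Almost every choice of linear-Gaussian parameters for a DAG gives a distribution that is faithful to it.

### A.2 Related works

**Relaxing the greedy step.** The freedom to choose among score-increasing operators is used in [13, 12, 4]. The idea of letting one score-decreasing insertion veto the others is due to Ejaz and Bareinboim. For ConservativeInsert, they proved that the forward phase recovers all true adjacencies and either shields or correctly orients each true unshielded triple. They reduced full correctness to an open graphical assumption [4, Props. C.1, C.2], which follows from Thm. 1 and Prop. 1(a).

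**Restricting insertions.** The closest result to Thm. 1 is [11, Thm. 4.1]. It says that if a DAG-perfect $P$ is not Markov to $\mathcal G$, then one of three things happens:

- a true adjacency is missing from $\mathcal G$;
- a true v-structure is an unshielded non-collider in $\mathcal G$;
- the endpoints of a v-structure of $\mathcal G$ are dependent given a specified parent set.

The last case supplies one conditioning set, so it does not prevent another set from vetoing the pair. Thm. 1 controls all admissible sets at once, and Thm. 2 shows that no further set can be added.

**Inclusion and pairwise Markov properties.** The criteria in [7, Lemma 5.2] and [15] test each missing edge with a prescribed set: the parents of the pair, or its ancestors. Dependence given every set in an interval is called a composite dependence statement in [7]. Our use of a shortest connecting walk is in the spirit of the minimal dependence complexes of [7] and the minimal inducing walks of [10]. The pattern in (I2a) is the shortest form of a discriminating path [17].

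## B Discussion and examples

### B.1 Limitations

The necessity statements concern rules in which a single independence triggers a veto. They use the arbitrary initialization and the forward–backward schedule, both of which Thm. 1 of [4] allows. A particular schedule or starting point may tolerate some inadmissible vetoes. The next example shows, however, that turning and interleaving do not make all vetoes safe.

### B.2 An example with turning

**Example B.1.** Consider the rule that lets every set veto. Let

$$V_1=\epsilon_1,\quad V_2=V_1+\epsilon_2,\quad V_3=V_1+\epsilon_3,\quad V_4=V_2+V_3+\epsilon_4,$$

with independent Gaussian errors of variances $1,1,1,4$. Let $\mathcal E$ have the true skeleton, with its only v-structure at $V_1$. One edge reversal can lead to only three other classes: those with v-structures at $\{V_2\}$, at $\{V_3\}$, or at $\{V_1,V_4\}$.

All four classes have the same BIC penalty, so in the limit they are ranked by their Kullback–Leibler divergence from $P$. For a DAG, this divergence is the sum over variables of the conditional mutual information with the non-parent predecessors, given the parents. It equals $I(V_2;V_3\mid V_4)$ for $\mathcal E$. It is at least $I(V_2;V_3\mid V_1,V_4)$ for the first two neighbours, and equals $I(V_2;V_3)$ for the third.

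The corresponding partial correlations are $1/11$, $-1/5$ and $1/2$. Hence $\mathcal E$ outscores all three neighbours with probability tending to one. By (F4), a small perturbation makes $P$ faithful and preserves these strict inequalities. Then no deletion increases the score and both missing edges are vetoed, so every schedule can stop at the wrong class $\mathcal E$. ∎

## C Proofs

### C.1 Separators are admissible

Unfolding Def. 2, a variable $N$ belongs to $\mathbf{Out}_{XY}$ exactly when it has a *generating sequence*. This consists of variables $N_1,\dots,N_t=N$ and pairs $e_0=\{X,Y\},e_1,\dots,e_{t-1}$ such that

- $N_i$ is a common child of the two members of $e_{i-1}$, and
- $e_i$ consists of $N_i$ and one member of $e_{i-1}$.

Since $N_i\in e_i$, the graph contains $N_1\to\dots\to N_t$. Thus the $N_i$ are distinct, and each is a common child of $X,Y$ or a descendant of one.

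**Lemma C.1.** *Every separator $\mathbf Z$ of $X,Y$ in $\mathcal G$ is strongly admissible.*

*Proof.* A separator contains neither a common child of $X,Y$ nor a descendant of one. So $\mathbf Z$ avoids $\mathbf{Out}_{XY}$.

If $C$ satisfies (I1), it is a non-collider on the path $X,C,Y$, so $C\in\mathbf Z$. If $C$ and $D$ satisfy (I2a), then $D$ satisfies (I1), so $D\in\mathbf Z$. The path $X\to D\leftarrow C\to Y$ can then be blocked only at $C$, so $C\in\mathbf Z$. ∎

This proves Prop. 1(a) and its strong version.

### C.2 Existence of a witness pair

We prove Thm. 1 and its version in Thm. 3 together. Let $P$ be generated by $(\mathcal H,\mathbf K)$ and not Markov to $\mathcal G$. In the DAG-perfect case, take $\mathcal H$ over $\mathbf V$ and $\mathbf K=\emptyset$.

In this subsection, walks are in $\mathcal H$, whereas adjacency, parents, children and ancestors refer to $\mathcal G$. For $\mathbf A\subseteq\mathbf V$, a walk is *$\mathbf A$-open* if it is open given $\mathbf A\cup\mathbf K$. Subwalks of $\mathbf A$-open walks are $\mathbf A$-open.

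A *violation* is a pair $(\omega,\mathbf A)$ such that

- $\mathbf A\subseteq\mathbf V$ is ancestral,
- $\omega$ is an $\mathbf A$-open walk whose endpoints are distinct members of $\mathbf A$, and
- these endpoints are non-adjacent and have no common child in $\mathbf A$.

We show that the endpoints of a shortest violation form a witness pair.

**Step 1: A violation exists.** By (F2), some variable $Y$ is dependent on the set $\mathbf R$ of its non-parent predecessors, given $\mathbf{Pa}_Y$. By (F1), there is a $\mathbf{Pa}_Y$-open walk from $\mathbf R$ to $Y$. A shortest such walk has no member of $\mathbf R\cup\{Y\}$ in its interior. It is therefore $\mathbf A$-open for the ancestral set $\mathbf A=\mathbf R\cup\mathbf{Pa}_Y\cup\{Y\}$. Its endpoints are non-adjacent, and $Y$ has no child in $\mathbf A$.

**Step 2: A shortest violation.** Among all violations, fix $(\omega,\mathbf A)$ with $\omega$ as short as possible, and call its endpoints $X,Y$. Neither occurs in the interior of $\omega$, since otherwise a proper subwalk would give a violation.

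Divide the observed variables in the interior of $\omega$ into the set $\mathbf C$ of those in $\mathbf A$ and the set $\mathbf N$ of those outside $\mathbf A$. Every occurrence of a member of $\mathbf C$ is a collider, and every occurrence of a member of $\mathbf N$ is a non-collider. The openness condition at unobserved variables does not depend on $\mathbf A$. Hence, for any $\mathbf A'\subseteq\mathbf V$:

> **(1)** A subwalk is $\mathbf A'$-open if and only if $\mathbf A'$ contains every member of $\mathbf C$ in its interior and no member of $\mathbf N$ in its interior.

Minimality gives a way to find edges of $\mathcal G$.

> **(2)** Let $\mathbf A'$ be ancestral. If a proper $\mathbf A'$-open subwalk of $\omega$ joins distinct $U,W\in\mathbf A'$, and $W$ has no child in $\mathbf A'$, then $U\to W$ in $\mathcal G$.

Indeed, the subwalk does not form a violation with $\mathbf A'$, and $U,W$ have no common child in $\mathbf A'$. So they are adjacent. The edge is not $W\to U$, because $U\in\mathbf A'$.

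> **(3)** Let $\omega'$ be a subwalk of $\omega$, possibly all of it, with distinct endpoints $U,W\in\mathbf A$. If its interior contains a member of $\mathbf C$ outside $\mathbf{An}(\{U,W\})$, then some $D\in\mathbf C$ is a common child of $U$ and $W$.

To see this, let $\mathbf C'$ be the set of members of $\mathbf C$ in the interior of $\omega'$, and put $\mathbf A'=\mathbf{An}(\{U,W\}\cup\mathbf C')$. Since $\mathbf A'\subseteq\mathbf A$, the walk $\omega'$ is $\mathbf A'$-open by (1).

Let $D$ be the last member of $\mathbf A'\setminus\mathbf{An}(\{U,W\})$ in a topological order. Any child of $D$ comes later and also lies outside $\mathbf{An}(\{U,W\})$, so $D$ has no child in $\mathbf A'$. By the definition of $\mathbf A'$, this forces $D\in\mathbf C'$. Split $\omega'$ at an occurrence of $D$ and apply (2) to both parts. This gives $U\to D\leftarrow W$ and proves (3).

**Step 3: Locating the colliders.** The variables $X,Y$ have no common child in $\mathbf A$. Applying (3) to $\omega$ therefore gives

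$$\mathbf C\subseteq\mathbf{An}(\{X,Y\})\subseteq\mathbf A .$$

By (1), $\omega$ is $\mathbf{An}(\{X,Y\})$-open. Name the endpoints so that $Y$ is not an ancestor of $X$. Then $Y$ has no child in $\mathbf{An}(\{X,Y\})$, and (2) shows that $C\to Y$ for every $C\in\mathbf C$.

Fix $C\in\mathbf C$. If $C$ is adjacent to $X$, it satisfies (I1). Otherwise, consider the subwalk from $X$ to an occurrence of $C$. By acyclicity, $X$ and $C$ have no common child in $\mathbf{An}(\{X,C\})$. So this subwalk is not $\mathbf{An}(\{X,C\})$-open, or it would give a shorter violation.

Since $\mathbf{An}(\{X,C\})\subseteq\mathbf A$ avoids $\mathbf N$, statement (1) shows that the interior of the subwalk contains a member of $\mathbf C$ outside $\mathbf{An}(\{X,C\})$. By (3), some $D\in\mathbf C$ satisfies $X\to D\leftarrow C$. We already know that $D\to Y\leftarrow C$, so (I2a) holds. Thus

$$\mathbf C\subseteq\mathbf{In}^+_{XY}.$$

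For the rest of the proof, fix a topological order $\prec$ of $\mathcal G$ that lists $\mathbf{An}(\{X,Y\})$ first. Every member of $\mathbf N$ then comes after $X$, $Y$ and all of $\mathbf C$.

> **(4)** Let $N\in\mathbf N$ and $U\prec N$. Suppose a subwalk of $\omega$ joins $U$ and $N$, and every member of $\mathbf N$ in its interior comes strictly after $N$. Then $U\to N$ in $\mathcal G$.

This follows from (1) and (2) with $\mathbf A'=\{V\in\mathbf V:V\preceq N\}$. The subwalk is proper because $N\notin\{X,Y\}$.

In the DAG-perfect case, we also obtain (I2b). The variables $C,D$ above occupy two collider positions of $\omega$. Consecutive positions cannot both be colliders, so $\omega$ has a non-collider. All variables are observed, so $\mathbf N\neq\emptyset$.

Let $N$ be the first member of $\mathbf N$ under $\prec$. For each $U\in\{X,Y,C,D\}$, a shortest subwalk joining $U$ and $N$ has no interior occurrence of $N$. Hence $U\to N$ by (4). Therefore

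$$\mathbf C\subseteq\mathbf{In}_{XY}\quad\text{in the DAG-perfect case.}$$

**Step 4: Building an open walk.** By Step 3, it remains to show that $X$ and $Y$ are dependent given any $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ with

$$\mathbf C\subseteq\mathbf Z,\qquad \mathbf Z\cap\mathbf{Out}_{XY}=\emptyset .$$

The walk $\omega$ itself may be blocked by $\mathbf Z$, so we modify it recursively.

*Claim.* Let $\omega'$ be a subwalk of $\omega$ from $U$ to $W$, where $\{U,W\}\in\mathcal F_{XY}$. Suppose every member of $\mathbf N$ in its interior comes strictly after both $U$ and $W$. Then some $\mathbf Z$-open walk from $U$ to $W$ has the same first edge and the same last edge as $\omega'$.

We use induction on the length of $\omega'$. If its interior contains no member of $\mathbf N$, then $\omega'$ is $\mathbf Z$-open by (1).

Otherwise, let $N$ be the $\prec$-first member of $\mathbf N$ in its interior. Cut $\omega'$ at the first and last occurrences of $N$, and write

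$$\omega'=\omega_1\,\omega_0\,\omega_2 .$$

Here $\omega_1$ runs from $U$ to $N$, the walk $\omega_0$ runs from $N$ to $N$ and may have no edges, and $\omega_2$ runs from $N$ to $W$. Every member of $\mathbf N$ in the interior of $\omega_1$ or $\omega_2$ comes strictly after $N$.

By (4), $\mathcal G$ contains $U\to N\leftarrow W$. Hence $\{U,N\}$ and $\{N,W\}$ belong to $\mathcal F_{XY}$. In particular, $N\in\mathbf{Out}_{XY}$, so $N\notin\mathbf Z\cup\mathbf K$. The induction hypothesis replaces $\omega_1,\omega_2$ by $\mathbf Z$-open walks $\omega_1',\omega_2'$ with the same end edges. If $N$ is a non-collider at the junction of $\omega_1'\omega_2'$, this concatenation is the required walk.

Suppose instead that both edges at the junction point into $N$. Every occurrence of $N$ on $\omega$ is a non-collider. So $\omega_0$ has edges, and its first and last edges both point out of $N$. Following $\omega_0$ until its direction first changes gives a directed path in $\mathcal H$ from $N$ to a collider of $\omega$. This collider lies in $\mathbf C\cup\mathbf K\subseteq\mathbf Z\cup\mathbf K$.

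Let $\delta$ be the initial part of this path, ending at its first variable in $\mathbf Z\cup\mathbf K$. Traverse $\omega_1'$, then $\delta$, then $\delta$ backwards, and then $\omega_2'$. The turning point is a collider in $\mathbf Z\cup\mathbf K$. All other new interior positions, including both occurrences of $N$, are non-colliders outside $\mathbf Z\cup\mathbf K$. So the walk is $\mathbf Z$-open and has the required end edges. This proves the claim.

The claim applies to $\omega$ itself. By (F1), $X$ and $Y$ are dependent given $\mathbf Z$. ∎

### C.3 Every inadmissible set can mislead the search

Call $\{U,W\}$ a *conflict* between $P$ and $\mathcal G$ if $U$ and $W$ are dependent in $P$ given one of their separators in $\mathcal G$. This notion depends only on the MEC of $\mathcal G$.

**Lemma C.2.** *Let $X,Y$ be non-adjacent in $\mathcal G$, and let $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$.*

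1. *If $\mathbf Z$ is not admissible, there is a DAG-perfect Gaussian $P$ with $X\perp\!\!\!\perp Y\mid\mathbf Z$ whose only conflict with $\mathcal G$ is $\{X,Y\}$.*
2. *If $\mathbf Z$ is not strongly admissible, the same holds for a Gaussian $P$ generated by a DAG with at most one hidden variable and no selection.*

*Proof.* In each case, $\mathcal H$ is a single path from $X$ to $Y$, with all other variables isolated, and $P$ is obtained from (F4). Isolated variables belong to no conflict. The path will be blocked by $\mathbf Z$. By Lemma C.1, it will be open given every separator of $X,Y$ in $\mathcal G$, so $\{X,Y\}$ is a conflict. We must check that there is no other.

*Case 1: $\mathbf Z$ omits a variable $C$ satisfying (I1).* Let $\mathcal H$ be $X\to C\leftarrow Y$. The other two pairs on this path are adjacent in $\mathcal G$, so they are not conflicts.

*Case 2: $\mathbf Z$ omits a variable $C$ satisfying (I2), or (I2a) in part 2.* We may assume that $C$ is not adjacent to $X$, since otherwise Case 1 applies. Let $\mathcal H$ be

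$$X\to D\leftarrow N\to C\leftarrow Y .$$

In part 1, $N$ is the common child given by (I2b), which lies in $\mathbf{Out}_{XY}$. In part 2, it is a hidden variable.

Apart from $\{X,Y\}$, the only pair of observed variables on this path that is non-adjacent in $\mathcal G$ is $\{X,C\}$. Every separator of that pair in $\mathcal G$ omits their common child $D$, and so also separates them in $\mathcal H$.

*Case 3: $\mathbf Z$ contains some $N\in\mathbf{Out}_{XY}$.* Take a generating sequence for $N$. Start with the list $(X,Y)$. For $i=1,\dots,t$, insert $N_i$ between the two members of $e_{i-1}$, which are consecutive at that moment by induction. Let $\mathcal H$ be the directed path that follows the final list from $X$ to $Y$. Its interior lies in $\mathbf{Out}_{XY}$ and contains $N$.

Give $X$ and $Y$ rank $0$, and give $N_i$ rank $i$. In the final list, the nearest entries of smaller rank on the two sides of $N_i$ are the members of $e_{i-1}$. Both are parents of $N_i$ in $\mathcal G$.

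Let $\{U,W\}\ne\{X,Y\}$ be a pair of entries, with $U$ to the left of $W$. The interval from $U$ to $W$ does not contain both $X$ and $Y$, so it has a unique entry $M$ of least rank. Starting at $U$, repeatedly move right to the nearest entry of smaller rank, until $M$ is reached. No move passes $M$, and each goes to a parent in $\mathcal G$. Do the same from $W$, moving left.

Together, these moves trace a collider-free path in $\mathcal G$ between $U$ and $W$, whose interior lies strictly between them in the list. Every separator of $U,W$ in $\mathcal G$ contains an interior variable of this path. It therefore also separates $U,W$ in $\mathcal H$, so $\{U,W\}$ is not a conflict. ∎

**Proof of Proposition 1(b).** We claim that $\mathbf Z$ is admissible for $X,Y$ if and only if $X,Y$ are dependent given $\mathbf Z$ in every DAG-perfect $P$ whose only conflict with $\mathcal G$ is $\{X,Y\}$.

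Any such $P$ is not Markov to $\mathcal G$, so it has a witness pair. A witness pair is a conflict by Lemma C.1, and hence equals $\{X,Y\}$. This proves one direction, and Lemma C.2 proves the other.

The condition just obtained depends only on the MEC of $\mathcal G$. The same argument, over all $P$ generated by some $(\mathcal H,\mathbf K)$, applies to strong admissibility. This also completes the proof of Thm. 3(1). ∎

### C.4 Correctness of the search

**Proof of Theorems 2 and 3(2).** We work in the sample limit. For Thm. 3(2), read "strongly admissible" for "admissible".

*Sufficiency: insertions.* Every move increases the score and there are finitely many MECs, so every run terminates. Let $\mathcal E$ be the state at the end of the phase that allows insertions. Suppose $P$ is not Markov to $\mathcal E$.

Choose $\mathcal G\in\mathcal E$ and a witness pair $X,Y$, named so that $X$ is not a descendant of $Y$. By (S1), $\Delta(X,Y\mid\mathbf Z)>0$ for every admissible $\mathbf Z$, so the pair is not vetoed. The separator $\mathbf{Pa}^{\mathcal G}_Y$ is admissible, so adding $X\to Y$ to $\mathcal G$ is a valid score-increasing insertion. The phase could not have ended, a contradiction.

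Hence $P$ is Markov to $\mathcal E$. By (S2), it is Markov to every later state.

*Sufficiency: deletions.* This part is the argument of [2, 3]. The final state $\mathcal E$ has no score-increasing deletion. Suppose $P$ is Markov to some $\mathcal E'$ whose $d$-separations strictly contain those of $\mathcal E$.

Use (F3) to transform a DAG of $\mathcal E'$ into a DAG of $\mathcal E$. No step creates a $d$-separation, so $P$ is Markov to every DAG in the sequence. Since $\mathcal E'\ne\mathcal E$, some step is an addition. Let the last one add $U\to W$ to a DAG $\mathcal G'$.

The result lies in $\mathcal E$, and $U\perp\!\!\!\perp W\mid\mathbf{Pa}^{\mathcal G'}_W$. By (S1), undoing this addition is a score-increasing deletion, a contradiction. So $\mathcal E$ is inclusion-optimal. If $P$ is DAG-perfect, it is the true MEC.

*Necessity.* Suppose $\mathbf Z\in\mathcal Z(\mathcal E;X,Y)$ is not admissible. Take $P$ from Lemma C.2, and start a forward–backward run at $\mathcal E$. By (S1), the endpoints of every score-increasing insertion form a conflict, so they are $X$ and $Y$. This pair is vetoed by $\mathbf Z$.

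A run that applies no vetoed insertion therefore ends its forward phase at $\mathcal E$. Deletions preserve all existing $d$-separations, including the one between $X$ and $Y$ that fails in $P$. So $P$ is not Markov to the output. ∎

**Proof of Corollaries 1 and 2.** If a score-increasing insertion exists at $\mathcal E$, then $P$ is not Markov to $\mathcal E$, by (S1). Let $X,Y$ be a witness pair. There is a valid insertion between them in at least one direction. By Prop. 1 and (S1), every valid insertion between them increases the score, and no stored set for this pair is admissible. So neither strategy discards the pair, and both return a score-increasing insertion.

The pseudocode in [4] has one further filter. It fixes $\mathcal G\in\mathcal E$ and examines $(X,Y)$ only if $X$ is not a descendant of $Y$ and $\Delta(X,Y\mid\mathbf{Pa}^{\mathcal G}_Y)>0$. A witness pair passes this filter in at least one direction.

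Whatever the prior knowledge, all pairs are examined before the search reports that it has no insertion. Hence LGES-0 and LGES are runs of VGES with a correct rule, and they return the true MEC. Since a score-increasing run leads from every MEC to the true one, the true MEC has the highest score. LGES+ therefore accepts no restart and returns it too.

The same reasoning, with the witness pair of Thm. 3(1), proves the last sentence of Thm. 3. ∎

### C.5 Failure under composition alone

**Proof of Proposition 2.** Put

$$\Sigma=\begin{pmatrix}1&1&1\\1&2&3\\1&3&6\end{pmatrix},\qquad \Sigma^{-1}=\begin{pmatrix}3&-3&1\\-3&5&-2\\1&-2&1\end{pmatrix},\qquad u=\begin{pmatrix}0\\1\\2\end{pmatrix}.$$

Let $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$ be jointly Gaussian, each with covariance $\Sigma$, and with cross-covariance $\tfrac12uu^\top$. The matrix $\Sigma$ is positive definite and $u^\top\Sigma^{-1}u=1$. So the Schur complement $\Sigma-\tfrac14uu^\top$ is positive definite, and $P$ is non-degenerate.

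Let $\mathcal E$ consist of two disjoint triangles, one on the $A_i$ and one on the $B_j$. Since $\operatorname{Cov}(A_2,B_2)=\tfrac12$, the distribution is not Markov to $\mathcal E$.

For every $T\subseteq\{1,2,3\}\setminus\{i\}$, there is a valid insertion of $B_j\to A_i$ with conditioning set $A_T=\{A_k:k\in T\}$. Its partial covariance is

$$\operatorname{Cov}(A_i,B_j\mid A_T)=\tfrac12u_j\left(u_i-\Sigma_{iT}\Sigma_{TT}^{-1}u_T\right).$$

For each $i$, some $T$ makes the bracket vanish:

- for $i=1$ and $T=\emptyset$, it is $u_1=0$;
- for $i=2$ and $T=\{3\}$, it is $u_2-\tfrac12u_3=0$;
- for $i=3$ and $T=\{1,2\}$, it is $u_3+u_1-2u_2=0$.

Thus ConservativeInsert discards every ordered pair $(B_j,A_i)$. By symmetry, it discards every $(A_i,B_j)$.

No entry of $\Sigma$ or $\Sigma^{-1}$ is zero, so the endpoints of each edge are dependent both marginally and given the third variable of their triangle. Hence no deletion increases the score. Finally, every DAG with this skeleton belongs to $\mathcal E$, so no turn changes the state. ∎

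## D Frequently asked questions

**Q1. If $X$ and $Y$ are independent given some set, their edge is false. Why would the search ever need it?**

**Answer.** Inserting a false edge and later deleting it can change the orientations of other edges, as in Ex. 1. An independence given an admissible set certifies that the search can do without this pair: either the current class already fits $P$, or another pair offers an improvement.

**Q2. Must the search examine every admissible set?**

**Answer.** No. Vetoes are optional in Alg. 1. The search may examine any admissible sets it likes, chosen adaptively from the data, from prior knowledge or from its own history.
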